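\documentclass[11pt]{article}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Atom}{\mathbb{A}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Set}{\mathtt{Set}}
\newcommand{\Trm}{\mathtt{Trm}}
\newcommand{\Sub}{\mathtt{Sub}}
\newcommand{\IsSub}{\mathtt{IsSub}}
\newcommand{\Hom}{\mathtt{Hom}}
\newcommand{\refl}{\mathtt{refl}}
\newcommand{\id}{\mathtt{id}}
\newcommand{\cur}{\mathtt{cur}}
\newcommand{\atm}{\mathbf{a}}
\newcommand{\idx}{\mathbf{i}}
\newcommand{\op}{\mathit{op}}
\newcommand{\conv}{\doteq}
\newcommand{\wkn}{\mathbin{\smallsmile}}
\newcommand{\den}[1]{\llbracket#1\rrbracket}

\title{An Impossibility Theorem for\\ Strict Representations of Syntax}
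\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Can syntax be represented in intensional type theory so that the laws
  of substitution hold strictly, that is, by conversion? We consider
  theories with $\eta$-rules for functions and pairs, universes and
  inductive families that have the usual normal form property. Without
  axioms the answer is no. On any type in provable bijection with the
  $\lambda$-terms, if substitution computes on variables and on one
  closed term, then neither its identity law nor its composition law is
  a conversion. Under arbitrary axioms the same holds for every type
  with a dependent case analysis that computes on variables. If that
  requirement is dropped and function extensionality is postulated, then
  every finite binding signature has an adequate representation in which
  all these laws are conversions.
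\end{abstract}

\noindent\textbf{Keywords:} binding, substitution, conversion,
intensional type theory

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Anyone who formalizes a language with binders in a dependently typed
theorem prover has to prove the laws of substitution and then keep
invoking them. This paper is for those who have wondered whether a
sufficiently ingenious representation of syntax would let the type
checker apply those laws silently, as part of conversion.

The \textsc{PoplMark} challenge \citep{poplmark} calls this kind of cost
\emph{infrastructure overhead}, and a good choice of representation can
remove some of it. \citet{pitts} shows that a well-scoped form of the
locally nameless representation turns proofs of local closure into type
checking. He proves it adequate inside a deliberately weak type theory,
with neither function extensionality nor proof irrelevance, and he
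represents substitutions by functions with an eye to which equations
hold by conversion. The laws for the action of substitutions on terms
still have to be proved by induction. We ask whether any representation
could do better in such a theory.

Write $\conv$ for conversion and $\Atom$ for the type of atoms that name
free variables. Suppose terms are represented by a type $T$, with an
inclusion of atoms $\atm:\Atom\to T$ and an action $\sigma*t$ of
substitutions $\sigma:\Atom\to T$. Let $c:T$ represent a closed term,
such as $\lambda x.\,x$. Consider the equations
\begin{align}
  \sigma*(\atm\,x) &\conv \sigma\,x \label{eq:var}\\
  \sigma*c &\conv c \label{eq:closed}\\
  \atm*t &\conv t \label{eq:id}\\
  \sigma*(\tau*t) &\conv (\lambda x.\,\sigma*(\tau\,x))*t \label{eq:comp}
\end{align}
in which $\sigma$, $\tau$, $x$ and $t$ are variables. A structurally
recursive definition of substitution provides the first
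two.\footnote{In \citep{pitts} the right-hand side of \eqref{eq:var} is
  $\sigma\,x$ weakened from scope $0$ to scope $0$. It computes to
  $\sigma\,x$ if that case of weakening is treated separately.} The
other two are the \emph{identity law} and the \emph{composition law}.

Our main result, Theorem~\ref{thm:main}, applies to the intensional type
theories of section~\ref{sec:tt}, which are required to have the usual
normal form property. \emph{If $T$ is proved without axioms to be in
  bijection with the terms of a finite signature, and \eqref{eq:var} and
  \eqref{eq:closed} hold, then both \eqref{eq:id} and \eqref{eq:comp}
  fail.} Nothing is assumed about how $T$ is built. The conclusion
survives the addition of arbitrary axioms, provided $T$ has a dependent
case analysis that computes on atoms. That proviso cannot be removed:
given function extensionality, Theorem~\ref{thm:ext} constructs an
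adequate representation of any finite signature in which the laws are
conversions.

The result is unsurprising when $T$ is a datatype. The difficulty comes
from function types. A Church encoding satisfies all four equations and
can have exactly the right closed elements (Example~\ref{exa:church}),
so one cannot argue by counting those. Moreover, a type with decidable
equality may contain functions, if they are paired with proofs that pin
them down; and those proofs may in turn be made into functions so that
they compose strictly. We have to exclude every combination of such
devices.

In section~\ref{sec:coord} we decompose an arbitrary type into finitely
many coordinates. Each of the two laws forces some coordinate of a
variable to be a function that passes on information from its arguments.
For the composition law we also show that all later coordinates, which
are the ones that could pin this function down, can be discarded and
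recomputed. Section~\ref{sec:iso} uses a model with two exceptions to
alter such a function in a way that no term can detect, contradicting
the existence of an equality test. Section~\ref{sec:imp} draws the
conclusions, section~\ref{sec:ext} gives the construction using
extensionality, and section~\ref{sec:exa} applies the results to other
interfaces for syntax and to numbers and lists. The proofs have not been
machine-checked.

\subsubsection*{Related work}

The usual response to the overhead of substitution is to automate the
proofs \citep{lngen,sst}. Another is to enlarge conversion, as
\citet{amb} and \citet{llm} do for laws about lists and other type
formers. The work closest to our question is that of \citet{kp}, who
make the substitution laws of a syntax for type theory hold by
conversion. They use the strict presheaves of \citet{pedrot}, in a
metatheory with a definitionally proof-irrelevant equality.
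Section~\ref{sec:ext} is an adaptation of those ideas. Our main
contribution is the impossibility theorem, which shows that some
addition to plain intensional type theory is necessary for constructions
of this kind. We know of no earlier result to that effect.

Our analysis of head variables is in the tradition of Berry's
sequentiality theorem \citep[section~14.4]{barendregt} and of the work
of \citet{colson} on primitive recursion. The model combines the
exceptional interpretation of \citet{pt}, who use it with a unary
parametricity predicate to refute function extensionality, and the
binary parametricity of \citet{bjp}. Pinning functions down with proofs
is the method of \citet{hugunin} for encoding datatypes by $W$-types.
\citet{geuvers01,geuvers26} proves results that similarly quantify over
all encodings, for a different problem: the derivability of principles
such as induction in second-order dependent type theory.

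%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Type theory}
\label{sec:tt}

We consider intensional Martin-L\"of type theory with dependent function
and pair types satisfying their $\eta$-rules, optionally a unit type
$\top$ with its $\eta$-rule, and one or more non-cumulative predicative
universes $\Set,\ldots$ It also has some collection of \emph{datatypes},
meaning strictly positive inductive families with their dependent
eliminators. These include the empty type, $\Nat$ and identity types
$a\equiv b$. There are no further conversion rules. Axioms are treated
as variables in an ambient context $\Gamma$, which we usually leave
implicit. To avoid confusion with the object language, a substitution of
terms for variables of the type theory is called an
\emph{instantiation}.

\begin{definition}[\textbf{Normal forms}]
  A term is \emph{neutral} if it is obtained from a variable, its
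  \emph{head}, by a sequence of applications, projections and datatype
  eliminations. The \emph{shape} of a neutral is that sequence with the
  arguments left out. A term is \emph{constructed} if it begins with a
  datatype constructor or a type former. A \emph{base type} is one
  convertible to a universe, a datatype or a neutral.

  The \emph{normal forms} at function, pair and unit types are
  respectively abstractions of normal forms, pairs of normal forms and
  the unit element. Normal types, and normal forms at base types, are
  neutral or constructed, with all their arguments normal.
\end{definition}

\begin{quote}
  \textbf{Throughout, the theory is required to have the normal form
    property: in every context, each type and each term is convertible
    to exactly one normal form.}
\end{quote}

For the theory with functions, pairs, the empty type, $\Nat$, identity
types and a universe, this is a theorem. It amounts to the deep
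normalization and injectivity properties in
\citep[section~2.2]{lennon}, whose machine-checked proofs build on
\citep{aov,adjedj}. See \citep{ade} for $\top$ and \citep{coquand} for a
hierarchy of universes. We do not know of a published proof covering all
the datatypes that Agda accepts, so for such larger theories the
property is a hypothesis of our negative results.

The property implies that type formers are injective, and hence that the
type of a neutral is unique up to conversion. We also need the following
consequences.

\begin{lemma}
  \label{lem:nf}
  Let $\theta$ be an instantiation.
  \begin{enumerate}
  \item[(i)] If $A\theta$ is a base type, then so is $A$.
  \item[(ii)] At a base type, convertible neutrals have the same head
    and shape, and no neutral is convertible to a constructed term.
  \item[(iii)] Suppose $N$ is normal, and $N\theta$ has base type and is
    convertible to a neutral $N'$. Then $N$ is a neutral of base type.
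    Either $\theta$ changes its head variable, or it has the same head
    and shape as $N'$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  Part (i) holds because instances of function, pair and unit types are
  types of the same kind. For (ii), the normal form of a neutral or
  constructed term of base type is obtained by normalizing its
  arguments. Part (iii) follows, since $\theta$ preserves being
  constructed, and preserves the head and shape of any neutral whose
  head it does not change.
\end{proof}

We take the well-scoped locally nameless terms of \citet{pitts} as the
standard against which other representations are measured. He proves
that they correspond to $\alpha$-equivalence classes of terms with named
binders.

\begin{definition}[\textbf{Terms} and \textbf{adequacy}]
  \label{def:trm}
  Let $\Atom=\Nat$. A \emph{binding signature} gives each of its
  operators an arity $[m_1,\ldots,m_k]$, a list of numbers. An element
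  of $\Trm[n]$ is an index $\idx\,i$ with $i<n$, an atom $\atm\,x$, or a
  compound term $\op(t_1,\ldots,t_k)$ with $t_l:\Trm[m_l+n]$. We write
  $\Trm$ for $\Trm[0]$. \emph{Weakening} regards $u:\Trm$ as an element
  $u\wkn n$ of $\Trm[n]$. \emph{Substitution} $\sigma*t$ replaces each
  atom $x$ by the weakening of $\sigma\,x:\Trm$. \emph{Concretion}
  $t[u]:\Trm[n]$ replaces the first dangling index of $t:\Trm[1+n]$ by
  $u:\Trm$.

  A type $T$ with operations representing some of these is
  \emph{adequate} if one can prove in the type theory that it is in
  bijection with $\Trm$, compatibly with the operations, up to $\equiv$;
  and similarly for a family of types $T[n]$.
\end{definition}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Coordinates}
\label{sec:coord}

Call an isomorphism \emph{strict} if both its composites are convertible
to identities. We write $\bar z$ for a list of variables and $\bar b$
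for a list of terms.

\begin{lemma}
  \label{lem:decomp}
  Every type $T$ is strictly isomorphic to a telescope
  $(t_1:A_1,\ldots,t_n:A_n)$ in which each $A_i$ has the form
  $(\bar z:\Delta_i)\to P_i$, where $\Delta_i$ is a possibly empty
  telescope and $P_i$ is a base type.
\end{lemma}
\begin{proof}
  By induction on the normal form of $T$, in all contexts. For $\top$
  take the empty telescope and for a base type take $T$ itself.

  For a pair type $(x:A)\times B$, concatenate the telescopes for $A$
  and $B$, replacing $x$ in the second by the element assembled from the
  first. The result types are still base by Lemma~\ref{lem:nf}(i), since
  the inverse instantiation recovers the original ones.

  For $(x:A)\to B$, let $(y_1:B_1,\ldots,y_n:B_n)$ be the telescope for
  $B$ and take the one with entries
  $f_i:(x:A)\to B_i[f_1\,x/y_1,\ldots,f_{i-1}\,x/y_{i-1}]$. Replacing
  variables by neutrals preserves base types. In each case the
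  isomorphism is strict by the $\eta$-rules.
\end{proof}

From now on we fix such a telescope for $T$ and identify $T$ with it. So
a term $s:T$ has \emph{coordinates} $s_1,\ldots,s_n$, and a variable of
type $T$ is a list of $n$ variables. In an expression $s_i\,\bar z$ or
$s_i\,\bar b$ the list of arguments always has the length of $\Delta_i$,
and the $\bar z$ are fresh variables. The type of $s_i\,\bar b$ is
written $P_i(s,\bar b)$. It is base when $s$ and $\bar b$ are variables,
but need not be in general. We say that $T$ is \emph{trivial} if $n=0$,
in which case all its elements are convertible.

\begin{definition}[\textbf{Transparency}]
  The coordinate $e_i$ of a term $e:T$ is \emph{transparent} if
  $e_i\,\bar z$ has base type and is convertible to a neutral whose head
  is one of the $\bar z$.
\end{definition}

\begin{lemma}
  \label{lem:transp}
  Let $e:T$ in context $\Gamma$. If $e_i\,\bar b\conv y_i\,\bar z$ for
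  some terms $\bar b$ in the context $\Gamma,y:T,\bar z$, then $e_i$ is
  transparent.
\end{lemma}
\begin{proof}
  Apply Lemma~\ref{lem:nf}(iii) to the normal form of $e_i\,\bar w$ and
  the instantiation of the variables $\bar w$ by $\bar b$. The head
  cannot be $y_i$, which is not in the context $\Gamma,\bar w$, so it is
  one of the $\bar w$.
\end{proof}

For the rest of this section suppose we are given an operation
$\_\cdot\_:T\to T\to T$ and terms $e,c:T$ such that, for a variable $y$,
\begin{equation}
  \label{eq:ec}
  e\cdot y\conv y \qquad\text{and}\qquad c\cdot y\conv c.
\end{equation}
One should think of $x\cdot y$ as the result of substituting $y$ for the
variables of $x$.

\begin{lemma}
  \label{lem:head}
  For variables $x,y:T$ and each $i$, the normal form $N_i$ of
  $(x\cdot y)_i\,\bar z$ is a neutral of base type whose head is a
  coordinate of $x$.
\end{lemma}
\begin{proof}
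  By induction on $i$. Putting $e$ for $x$ makes $N_i$ convertible to
  $y_i\,\bar z$. So by Lemma~\ref{lem:nf}(iii) it is a neutral of base
  type, and either its head is a coordinate of $x$ or $N_i=y_i\,\bar b$
  for some $\bar b$. Suppose the latter. Comparing types gives
  \[
    P_i(y,\bar b)\conv P_i(x\cdot y,\bar z).
  \]
  Take $P_i(t,\bar z)$ to be in normal form. If it is a neutral with
  head $t_l$, then $l<i$ and $t_l$ is applied to all its arguments. The
  left-hand side is then a neutral with head $y_l$. By the induction
  hypothesis the right-hand side is convertible to a neutral whose head
  is a coordinate of $x$. This contradicts Lemma~\ref{lem:nf}(ii).

  In every other case $P_i(c,\bar z)$ is a base type. Putting $c$ for
  $x$ shows that at this type $c_i\,\bar z$ is convertible to a neutral
  with head $y_i$. But $y$ does not occur in the normal form of
  $c_i\,\bar z$.
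\end{proof}

To exploit associativity we need a way of showing that a normal form
does not contain certain variables anywhere, not just at its head.

\begin{lemma}
  \label{lem:sep}
  Let $K$ be a term in a context $\Gamma',\Xi$, and let
  $\theta_1,\theta_2$ be instantiations that change only variables in
  $\Xi$. Suppose each variable $\xi$ in $\Xi$ has a type
  $(\bar z:\Delta)\to B$ for which $(\xi\theta_1)\,\bar z$ and
  $(\xi\theta_2)\,\bar z$ are convertible to neutrals with different
  heads, neither of them among the $\bar z$. If
  $K\theta_1\conv K\theta_2$, then no variable of $\Xi$ occurs in the
  normal form of $K$.
\end{lemma}
\begin{proof}
  Extend each $\theta_k$ by the identity on bound variables. In a
  neutral of base type with head $\xi$ in $\Xi$, that variable is
  applied to all the arguments $\Delta$. So $\theta_k$ takes such a
  neutral, up to conversion, to a neutral with the same head as
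  $(\xi\theta_k)\,\bar z$. In particular $\theta_k$ takes neutral types
  to neutral types, and hence base types to base types.

  We show by induction on normal types and terms $N$ that if $N\theta_1$
  and $N\theta_2$ have the same normal form, then $N$ contains no
  variable of $\Xi$. If $N$ is a neutral with head in $\Xi$, the two
  normal forms have different heads, so this case does not arise.
  Otherwise $N$ is an abstraction, a pair, the unit element, a
  constructed term, or a neutral whose head is unchanged. Since
  $\theta_k$ preserves function, pair, unit and base types, the normal
  form of $N\theta_k$ is obtained from $N$ by replacing each of its
  bodies, components or arguments $N'$ by the normal form of
  $N'\theta_k$. The induction hypothesis applies to each $N'$.
\end{proof}

\begin{lemma}
  \label{lem:assoc}
  Suppose that $T$ is not trivial and that, in addition to
  \eqref{eq:ec}, we have $(x\cdot y)\cdot w\conv x\cdot(y\cdot w)$ for
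  variables $x,y,w$. Put $r(t)=t\cdot e$. Then there is a $j$ such that
  $e_j$ is transparent and
  \begin{align}
    r(t)_j\,\bar z &\conv t_j\,\bar b
    &&\text{for some terms $\bar b$,} \label{eq:r1}\\
    r(e_1,\ldots,e_j,\xi) &\conv e
    &&\text{where $\xi=\xi_{j+1},\ldots,\xi_n$ are variables.}
       \label{eq:r2}
  \end{align}
\end{lemma}
\begin{proof}
  By Lemma~\ref{lem:head} we can write $N_i=E_i[x_{h(i)}\,\bar b_i]$,
  where $E_i$ is a possibly empty sequence of further eliminations. The
  terms $((x\cdot y)\cdot w)_i\,\bar z$ and
  $(x\cdot(y\cdot w))_i\,\bar z$ have base type, as one sees by putting
  $e$ for $x$ and $y$. They are convertible to neutrals with the heads
  and shapes of
  \[
    E_i[E_{h(i)}[x_{h(h(i))}\,\bar b_{h(i)}]]
    \qquad\text{and}\qquad E_i[x_{h(i)}\,\bar b_i]
  \]
  respectively. By Lemma~\ref{lem:nf}(ii), $h(h(i))=h(i)$ and $E_{h(i)}$
  is empty. Let $j$ be the largest value of $h$. Then
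  $N_j=x_j\,\bar b_j$. Putting $e$ for $y$ gives \eqref{eq:r1}. Putting
  $e$ for $x$ shows that $e_j$ is transparent, by
  Lemma~\ref{lem:transp}.

  For \eqref{eq:r2}, note that $r(e)\conv e$ and
  $r(r(t))\conv t\cdot(e\cdot e)\conv r(t)$. Write $r'(t)$ for the first
  $j$ coordinates of $r(t)$ and $r''(t)$ for the others. Let $\xi$ be a
  list of variables completing $r'(t)$ to an element of $T$, and let
  $\xi'$ be one completing $r'(r'(t),\xi)$. Define
  \[
    G=r(r'(t),\xi) \qquad\qquad K=r\bigl(r'(r'(t),\xi),\,\xi'\bigr).
  \]
  Since $r$ is idempotent, both of the instantiations
  \[
    \theta_1=[\,r''(t)/\xi,\ \xi/\xi'\,] \qquad\qquad
    \theta_2=[\,\xi/\xi,\ r''(r'(t),\xi)/\xi'\,]
  \]
  are well typed, and
  \[
    K\theta_1\conv r(r'(r(t)),\xi)\conv G
    \conv r(r(r'(t),\xi))\conv K\theta_2.
  \]
  Now $r(t)_i\,\bar z$ is convertible to a neutral with head $t_{h(i)}$.
  Because $h(i)\leq j$, the term $r(r'(t),\xi)_i\,\bar z$ is convertible
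  to a sequence of eliminations of a fully applied $r(t)_{h(i)}$, and so
  also to a neutral with head $t_{h(i)}$. Thus on $\xi_i$ the
  instantiations $\theta_1$ and $\theta_2$ produce the heads $t_{h(i)}$
  and $\xi_i$, and on $\xi'_i$ they produce $\xi_i$ and $t_{h(i)}$.

  By Lemma~\ref{lem:sep}, the normal form $K_0$ of $K$ contains none of
  the variables $\xi,\xi'$. Hence $G\conv K_0\theta_2=K_0$. Putting
  $r''(t)$ for $\xi$ in this gives $r(t)\conv K_0$, and so
  $G\conv r(t)$. Putting $e$ for $t$ now gives \eqref{eq:r2}.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Isolated points}
\label{sec:iso}

Adequacy and case analysis enter the argument through a common
consequence.

\begin{definition}[\textbf{Isolation}]
  \label{def:iso}
  A term $e:T$ is \emph{isolated} if there are terms $d:T\to\Nat$ and
  $p:(t:T)\to d\,t\equiv 0\to t\equiv e$ with $d\,e\conv 0$ and
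  $p\,e\,\refl\conv\refl$.
\end{definition}

\begin{lemma}
  \label{lem:dec}
  In the empty context, every element of a type with decidable equality
  is isolated.
\end{lemma}
\begin{proof}
  Deciding equality with $e$ gives $d$ and $p$ of the required types,
  together with a proof of $d\,e\equiv 0$. There are no closed neutrals,
  so this proof and $p\,e\,\refl$ both have normal form $\refl$.
\end{proof}

We now describe a model in which nothing other than an isolated point
can behave like it. The metatheory is ZFC with a Grothendieck universe
for each universe of the type theory. Fix two tokens $\star_0,\star_1$,
distinct from all functions, tuples and constructor values. They serve
as exceptions. The first is permitted and is used to interpret axioms.
The second is forbidden, in that nothing will be related to it.

\begin{definition}[\textbf{Exceptional sets}]
  An \emph{exceptional set} $A$ is a set $|A|$ with two elements
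  $\bot_0,\bot_1$, not necessarily distinct, such that
  $\bot_0\neq\star_1$. Each token also counts as an exceptional set,
  standing for $(\{\star_0,\star_1\},\star_0,\star_1)$. Contexts are
  interpreted as sets of environments, types as families of exceptional
  sets and terms as families of elements, as follows.
  \begin{itemize}
  \item Function, pair and unit types have their full set-theoretic
    meaning, with $\bot_k$ defined pointwise and componentwise.
  \item A universe consists of the two tokens and the exceptional sets
    in the corresponding Grothendieck universe, with $\bot_k=\star_k$.
  \item A datatype is the family of sets inductively generated by its
    constructors together with two extra constants $\star_0,\star_1$ at
    every index, with $\bot_k=\star_k$. Its eliminator obeys the usual
    equations on constructors and sends $\star_k$ to the element
    $\bot_k$ of the result type.
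  \end{itemize}
  In particular the interpretation of $a\equiv b$ contains the tokens,
  and contains $\refl$ just when $a$ and $b$ have equal interpretations.
\end{definition}

\begin{definition}[\textbf{Correspondences}]
  A \emph{correspondence} $R$ between exceptional sets $A$ and $A'$
  assigns to $a\in|A|$ and $a'\in|A'|$ a set $R(a,a')$ of
  \emph{witnesses}. This set must be empty if $a'=\star_1$, and there is
  a chosen witness in $R(\bot_0,\bot_0)$. We say $a$ is \emph{related
    to} $a'$ if there is a witness.

  A witness between two environments is a list of witnesses between
  their entries. Given one, each type determines a correspondence
  between its two interpretations.
  \begin{itemize}
  \item A witness between functions $f$ and $f'$ sends each $a$, $a'$
    and witness between them to a witness between $f(a)$ and $f'(a')$. A
    witness between pairs is a pair of witnesses, and $\top$ has a
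    single witness. The chosen witnesses are given pointwise and
    componentwise.
  \item In a universe, the witnesses between $A$ and $A'\neq\star_1$ are
    the small correspondences between them. The chosen one, between
    $\star_0$ and $\star_0$, has a single witness and relates only
    $\star_0$ to $\star_0$.
  \item For a datatype, witnesses form an inductive family over the
    witnesses between indices. Over each of these there is a chosen
    witness between $\star_0$ and $\star_0$. For each constructor $k$, a
    list of witnesses between arguments $\bar a$ and $\bar a'$ generates
    a witness between $k\,\bar a$ and $k\,\bar a'$, lying over the
    induced witnesses between their indices. There are no others.
  \end{itemize}
\end{definition}

\begin{lemma}
  \label{lem:sound}
  Every well-typed term has an interpretation in each environment, and
  sends each witness between environments to a witness between its
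  interpretations. Both assignments commute with instantiation and
  respect conversion.
\end{lemma}
\begin{proof}
  By induction on derivations, simultaneously with the well-definedness
  of the interpretation of types. Apart from the tokens, these are the
  set-theoretic semantics of inductive families \citep{dybjer} and the
  parametricity interpretation \citep{bjp}. The cases for variables,
  functions, pairs, constructors and their conversion rules are
  unchanged. There are three further things to check.

  First, each clause above gives an exceptional set and a
  correspondence. For function, pair and unit types, $\star_1$ is not an
  element. For universes and datatypes it is related to nothing by
  definition.

  Second, a type former used as an element of a universe denotes a
  triple and not a token. So its correspondence is a legitimate witness.

  Third, eliminators must act on witnesses. This action is defined by
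  recursion on the witness between the two eliminated values. For a
  witness generated by a constructor, apply the witness for the
  corresponding branch to the witnesses for the arguments and the
  recursive calls. This validates the computation rule. For the witness
  between $\star_0$ and $\star_0$, both results are $\bot_0$, and we
  return the chosen witness of the result type. There is no witness
  involving $\star_1$ to consider.
\end{proof}

We interpret the ambient context $\Gamma$ by giving every variable the
value $\bot_0$. The chosen witnesses relate this environment to itself,
whatever axioms $\Gamma$ contains. So every term $s$ in context $\Gamma$
has a value $\den{s}$, which comes with a witness relating it to itself.

\begin{lemma}
  \label{lem:rigid}
  If $e:T$ is isolated and $\den{e}$ is related to $x$, then
  $x=\den{e}$.
\end{lemma}
\begin{proof}
  By Lemma~\ref{lem:sound}, $\den{d}\den{e}=0$ is related to
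  $\den{d}\,x$, which is therefore $0$. There is only one witness
  between $0$ and $0$, so $\refl$ is related to $\refl$ at the type
  $d\,t\equiv0$. Hence $\den{p}\den{e}\,\refl=\refl$ is related to
  $\den{p}\,x\,\refl$, which is therefore $\refl$. So the interpretation
  of $t\equiv e$ at $t=x$ contains $\refl$.
\end{proof}

\begin{lemma}
  \label{lem:obstruct}
  If $e:T$ is isolated and $e_j$ is transparent, then no $r:T\to T$
  satisfies both \eqref{eq:r1} and \eqref{eq:r2}. In particular, the
  last coordinate of an isolated point is not transparent.
\end{lemma}
\begin{proof}
  We first show that the function $\den{e_j}$ takes the value $\star_1$.
  If the head of a neutral has value $\bot_k$, then so does the neutral,
  by induction on its shape. Give each of the variables $\bar z$ the
  value $\bot_1$. By transparency $e_j\,\bar z$ then has value $\bot_1$.
  Its type is a universe, a datatype or a neutral, and in this
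  environment a neutral type denotes a token. In all three cases
  $\bot_1=\star_1$.

  The witnesses relating $\den{e_1},\ldots,\den{e_{j-1}}$ to themselves
  determine when two lists of arguments for $\den{e_j}$ are related.
  Call a list $\bar a'$ \emph{visible} if some list is related to it,
  and define
  \[
    f(\bar a')=
    \begin{cases}
      \den{e_j}(\bar a') &\text{if $\bar a'$ is visible}\\
      \bot_0 &\text{otherwise.}
    \end{cases}
  \]
  The witness relating $\den{e_j}$ to itself involves only visible lists
  on the right, so it also relates $\den{e_j}$ to $f$. Moreover $f$
  never takes the value $\star_1$: something is related to each of its
  values at visible lists, and $\bot_0\neq\star_1$.

  Using chosen witnesses for the later coordinates,
  \[
    x_0=(\den{e_1},\ldots,\den{e_j},\bot_0,\ldots,\bot_0)
    \quad\text{is related to}\quad
    x=(\den{e_1},\ldots,\den{e_{j-1}},f,\bot_0,\ldots,\bot_0).
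  \]
  If \eqref{eq:r2} holds, then $\den{r}\,x_0=\den{e}$. This is related
  to $\den{r}\,x$, so $\den{r}\,x=\den{e}$ by Lemma~\ref{lem:rigid}. If
  \eqref{eq:r1} also holds, it follows that every value of $\den{e_j}$
  is a value of $f$. That is false of $\star_1$.

  For the last statement, take $j=n$ and $r$ the identity function.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Impossibility}
\label{sec:imp}

We first state the obstruction in a form that does not mention syntax.

\begin{theorem}
  \label{thm:alg}
  In any context of a type theory as in section~\ref{sec:tt}, let $e:T$
  be isolated and let $\_\cdot\_:T\to T\to T$ satisfy $e\cdot y\conv y$.
  Then $T$ is trivial if either
  \begin{enumerate}
  \item[(a)] $x\cdot e\conv x$, or
  \item[(b)] $(x\cdot y)\cdot w\conv x\cdot(y\cdot w)$, and
    $c\cdot y\conv c$ for some term $c:T$.
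  \end{enumerate}
  Here $x$, $y$ and $w$ are fresh variables.
\end{theorem}
\begin{proof}
  Suppose $n\geq1$. In case (a), let $N$ be the normal form of
  $(x\cdot y)_n\,\bar z$. Putting $e$ for $x$ makes it convertible to
  $y_n\,\bar z$, and putting $e$ for $y$ makes it convertible to
  $x_n\,\bar z$. Applying Lemma~\ref{lem:nf}(iii) to both instantiations
  shows that $N$ is $x_n\,\bar b$ or $y_n\,\bar b$ for some $\bar b$.
  Put $e$ for whichever of $x$ and $y$ supplies the head. Then
  Lemma~\ref{lem:transp} shows that $e_n$ is transparent, contradicting
  Lemma~\ref{lem:obstruct}.

  In case (b), Lemma~\ref{lem:assoc} contradicts
  Lemma~\ref{lem:obstruct}.
\end{proof}

By a \emph{dependent case analysis} for a representation $T$ we mean an
operation that produces a function $g:(t:T)\to C\,t$, for any family of
types $C$, from a branch $f:(x:\Atom)\to C(\atm\,x)$ and branches for
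the other forms of term. It \emph{computes on atoms} if
$g(\atm\,x)\conv f\,x$.

\begin{theorem}
  \label{thm:main}
  In a context $\Gamma$ of a type theory as in section~\ref{sec:tt},
  suppose that a type $T$ and terms $\atm:\Atom\to T$, $c:T$ and
  $\_*\_:(\Atom\to T)\to T\to T$ satisfy \eqref{eq:var} and
  \eqref{eq:closed}. Suppose also that either
  \begin{enumerate}
  \item[(i)] $\Gamma$ is empty and $T$ is adequate for a signature whose
    operators have decidable equality, or
  \item[(ii)] $T$ has a dependent case analysis that computes on atoms.
  \end{enumerate}
  Then neither the identity law \eqref{eq:id} nor the composition law
  \eqref{eq:comp} holds by conversion.
\end{theorem}
\begin{proof}
  We claim that $e=\atm\,0$ is isolated and $T$ is not trivial. In case
  (i), $T$ inherits decidable equality from $\Trm$, so
  Lemma~\ref{lem:dec} applies. It has two provably distinct elements,
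  which are not convertible because the empty type has no closed term.
  In case (ii), perform case analysis with
  $C\,t=(k:\Nat)\times(k\equiv0\to t\equiv e)$. Send $\atm\,x$ to $x$
  paired with the proof that $\atm$ preserves $\equiv$. In the other
  branches return $1$ paired with a refutation of $1\equiv0$. The two
  components of the result are $d$ and $p$ as in
  Definition~\ref{def:iso}, and $d$ distinguishes $\atm\,0$ from
  $\atm\,1$. This proves the claim.

  Define $t\cdot u=(\lambda x.\,u)*t$. Equations \eqref{eq:var} and
  \eqref{eq:closed} give \eqref{eq:ec}. If \eqref{eq:comp} held, then
  \[
    (t\cdot u)\cdot v=(\lambda x.\,v)*((\lambda x.\,u)*t)
    \conv(\lambda x.\,u\cdot v)*t=t\cdot(u\cdot v),
  \]
  contradicting Theorem~\ref{thm:alg}(b).

  Now suppose \eqref{eq:id} holds. As in the proof of
  Lemma~\ref{lem:decomp}, regard a variable $\sigma:\Atom\to T$ as a
  list of variables $\sigma_1,\ldots,\sigma_n$, each taking an atom as
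  an extra argument. Let $N$ be the normal form of
  $(\sigma*t)_n\,\bar z$. Putting $e$ for $t$ makes it convertible to
  $\sigma_n\,0\,\bar z$, which has base type. So by
  Lemma~\ref{lem:nf}(iii), either the head of $N$ is a coordinate of
  $t$, or $N=\sigma_n\,a\,\bar b$ for some terms $a,\bar b$. In the
  second case, putting $\lambda x.\,y$ for $\sigma$ shows that
  $(t\cdot y)_n\,\bar z$ is convertible to a neutral with head $y_n$,
  contrary to Lemma~\ref{lem:head}.

  So the head of $N$ is a coordinate of $t$. Putting $\atm$ for $\sigma$
  and using \eqref{eq:id}, Lemma~\ref{lem:nf}(iii) gives
  $N=t_n\,\bar b$. Finally put $e$ for $t$ and $\lambda x.\,y$ for
  $\sigma$. By Lemma~\ref{lem:transp} the coordinate $e_n$ is
  transparent, contradicting Lemma~\ref{lem:obstruct}.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Extensionality}
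\label{sec:ext}

Theorem~\ref{thm:main} leaves open the possibility of assuming an axiom
and giving up case analysis that computes. We show that function
extensionality is then enough. The construction uses the representation
of a monoid by functions \citep{hughes}, call-by-name forcing
\citep{jaber} with a layer of naturality proofs \citep{pedrot}, and the
interpretation of binders by exponentials of presheaves \citep{hofmann}.
The naturality proofs are themselves composed as functions, so no proof
irrelevance is needed.

\begin{theorem}
  \label{thm:ext}
  Fix a finite binding signature. Suppose that the type theory has
  $\top$ and the datatypes $\Trm[n]$, and that $\Gamma$ postulates
  function extensionality. Then there is a family $T[n]:\Set$ with
  operations representing all those of Definition~\ref{def:trm}, which
  is adequate and satisfies
  \begin{align*}
    \sigma*(\atm\,x) &\conv (\sigma\,x)\wkn n
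    & u\wkn 0 &\conv u\\
    \sigma*(\idx\,i) &\conv \idx\,i
    & \sigma*\op(t_1,\ldots,t_k) &\conv \op(\sigma*t_1,\ldots,\sigma*t_k)\\
    \atm*t &\conv t
    & \sigma*(\tau*t) &\conv (\lambda x.\,\sigma*(\tau\,x))*t\\
    (u\wkn(1+n))[v] &\conv u\wkn n
    & \sigma*(t[u]) &\conv (\sigma*t)[\sigma*u]
  \end{align*}
  for each operator $\op$, all the other letters being variables. In
  particular $T[0]$ satisfies \eqref{eq:var}, \eqref{eq:id} and
  \eqref{eq:comp}, and satisfies \eqref{eq:closed} for each $c$ built
  from operators and indices.
\end{theorem}
\begin{proof}
  \emph{A strict monoid of substitutions.} For $f:\Trm\to\Trm$, let
  $\IsSub\,f$ be the type
  $(s:\Trm)\to f\,s\equiv(f\circ\atm)*s$. Define
  \[
    M=(w:\Trm\to\Trm)\times
    \bigl(\forall f\to\IsSub\,f\to\IsSub\,(w\circ f)\bigr)
  \]
  with unit $1=(\lambda s.\,s,\ \lambda f\,q.\,q)$ and product
  \[
    (w,p)(w',p')=(w\circ w',\ \lambda f\,q.\;p\,(w'\circ f)\,(p'\,f\,q)).
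  \]
  The monoid laws hold by conversion. Since $\Trm$ has decidable
  equality, it has unique identity proofs \citep{hedberg}. So by
  extensionality the second component of an element of $M$ is unique,
  and it exists just when $\IsSub\,w$ holds. Hence $M$ is provably
  isomorphic to the monoid $\Sub=\Atom\to\Trm$ of substitutions. We
  write $w\cdot s$ for its action on each $\Trm[m]$.

  \emph{A strict category.} An \emph{object} $X$ is a type $|X|:\Set$
  with a family $R_X:M\to|X|\to|X|\to\Set$. In this proof subscripts $1$
  and $2$ select the components of a pair. Define
  \begin{align*}
    \Box X &= (\gamma:M\to|X|)\times
             \bigl(\forall v\,w\to R_X\,v\,(\gamma\,w)\,(\gamma(vw))\bigr)\\
    w\cdot\gamma &= (\lambda v.\,\gamma_1(vw),\
                   \lambda v'\,v.\,\gamma_2\,v'\,(vw))\\
    \Hom(X,Y) &= (f:\Box X\to|Y|)\times
                \bigl(\forall\gamma\,v\to
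                R_Y\,v\,(f\,\gamma)\,(f(v\cdot\gamma))\bigr)\\
    f^\dagger\gamma &= (\lambda w.\,f_1(w\cdot\gamma),\
                      \lambda v\,w.\,f_2\,(w\cdot\gamma)\,v)\\
    \id &= (\lambda\gamma.\,\gamma_1\,1,\
          \lambda\gamma\,v.\,\gamma_2\,v\,1)\\
    g\circ f &= (\lambda\gamma.\,g_1(f^\dagger\gamma),\
               \lambda\gamma.\,g_2(f^\dagger\gamma)).
  \end{align*}
  The monoid laws give $1\cdot\gamma\conv\gamma$ and
  $v\cdot(w\cdot\gamma)\conv(vw)\cdot\gamma$, so $f^\dagger$ maps
  $\Box X$ to $\Box Y$. They also give
  $w\cdot f^\dagger\gamma\conv f^\dagger(w\cdot\gamma)$, so $g\circ f$
  is well typed. Unfolding the definitions, we have
  $\id^\dagger\gamma\conv\gamma$,
  $(g\circ f)^\dagger\gamma\conv g^\dagger(f^\dagger\gamma)$ and
  $\id\circ f\conv f$. Thus the category laws hold by conversion.

  Define a terminal object $\mathbf{1}$, products $X\times Y$ and powers
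  $X^\Atom$ by forming $\top$, pairs and functions in both $|X|$ and
  $R_X$. By the $\eta$-rules, $\Hom(Z,\_)$ preserves each of these up to
  a strict isomorphism that commutes with precomposition by conversion.
  So the usual equations for projections and tuples
  $\langle\ldots\rangle$ are conversions. Likewise $\Box$ preserves
  products, and we write $\langle\zeta,\gamma\rangle$ for the pairing in
  $\Box(Z\times X)$.

  Let $L$ be the object with $|L|=\Trm$ and
  $R_L\,v\,s\,s'=(v\cdot s\equiv s')$. Put $L^0=\mathbf{1}$ and
  $L^{1+n}=L\times L^n$. For an object $Z$, define $[Z]$ by
  \begin{align*}
    |[Z]| &= (F:M\to\Box Z\to\Trm)\times
            \bigl(\forall w\,\zeta\,v\to
            v\cdot F\,w\,\zeta\equiv F\,(vw)\,(v\cdot\zeta)\bigr)\\
    R_{[Z]}\,v\,F\,F' &= \forall w\,\zeta\to
                        F_1\,(wv)\,\zeta\equiv F'_1\,w\,\zeta.
  \end{align*}
  Each $f:\Hom(Z\times X,L)$ has a transpose in $\Hom(X,[Z])$,
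  \[
    \cur\,f=\Bigl(\lambda\gamma.\,
    \bigl(\lambda w\,\zeta.\,f_1\langle\zeta,w\cdot\gamma\rangle,\
    \lambda w\,\zeta.\,f_2\langle\zeta,w\cdot\gamma\rangle\bigr),\
    \lambda\gamma\,v\,w\,\zeta.\,\refl\Bigr).
  \]
  Since $(\id\times g)^\dagger\langle\zeta,w\cdot\gamma\rangle\conv
  \langle\zeta,w\cdot g^\dagger\gamma\rangle$, we have
  \begin{equation}
    \label{eq:cur}
    (\cur\,f)\circ g\conv\cur\,(f\circ(\id\times g)).
  \end{equation}

  \emph{The bijections.} Define $T[n]=\Hom(L^n\times L^\Atom,L)$. In
  this paragraph and the next we reason up to $\equiv$, using
  extensionality. Call $X$ \emph{regular} if $|X|$ has unique identity
  proofs and an action of $M$, and $R_X\,v\,x\,x'$ is a proposition
  equivalent to $v\cdot x\equiv x'$. The object $L$ is regular, as are
  products and powers of regular objects. So is $[Z]$, with
  $(v\cdot F)\,w=F\,(wv)$. For regular $X$, the map
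  $\gamma\mapsto\gamma_1\,1$ is an equivariant bijection $\Box X\to|X|$.
  So morphisms between regular objects correspond bijectively to
  equivariant functions, compatibly with composition and products.

  The $M$-set $\Trm^n\times\Sub$ is freely generated by the single
  element $(\atm\,0,\ldots,\atm(n-1),\lambda x.\,\atm(n+x))$. Hence
  equivariant functions from it to $\Trm$ correspond to elements of
  $\Trm$, by evaluation at the generator. Each $s:\Trm[n]$ gives such a
  function, $(\bar u,\sigma)\mapsto(\sigma*s)[u_0]\cdots[u_{n-1}]$. Its
  value at the generator is $s$ with its dangling indices and atoms
  relabelled along a bijection $\{0,\ldots,n-1\}+\Atom\cong\Atom$.
  Therefore every equivariant function comes from a unique $s$. This
  gives bijections $T[n]\cong\Trm[n]$ and $|[L^m]|\cong\Trm[m]$. The
  latter is equivariant because $(wv)\cdot s\equiv w\cdot(v\cdot s)$.

  \emph{The operations.} An operator of arity $[m_1,\ldots,m_k]$ is an
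  equivariant function $\prod_l\Trm[m_l]\to\Trm$. It therefore
  determines a morphism $o$ from $\prod_l[L^{m_l}]$ to $L$. For
  $u:T[0]$, put $u^\circ=u\circ\langle!,\id\rangle:\Hom(L^\Atom,L)$. For
  $\sigma:\Atom\to T[0]$, let $\sigma^\circ:\Hom(L^\Atom,L^\Atom)$ be
  the tuple of the $(\sigma\,x)^\circ$. Writing $\pi,\pi'$ for the
  projections from $L^n\times L^\Atom$, and $\pi_i$ and $\pi_x$ for
  those from $L^n$ and $L^\Atom$, define
  \begin{align*}
    \idx\,i &= \pi_i\circ\pi
    & \sigma*t &= t\circ(\id\times\sigma^\circ)\\
    \atm\,x &= \pi_x\circ\pi'
    & t[u] &= t\circ\langle\langle u\wkn n,\pi\rangle,\pi'\rangle\\
    u\wkn n &= u^\circ\circ\pi'
    & \op(t_1,\ldots,t_k) &= o\circ\langle\cur\,t_1,\ldots,\cur\,t_k\rangle.
  \end{align*}
  In the last clause $L^{m_l+n}\times L^\Atom$ is reassociated as
  $L^{m_l}\times(L^n\times L^\Atom)$. This is a strict isomorphism,
  because $m_l$ is a numeral.

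  Reading each element of $T[n]$ as a function of $(\bar u,\sigma)$ as
  above shows that these operations correspond to those on $\Trm[n]$.
  For $\op$, if $t_l$ corresponds to $s_l$, then $\cur\,t_l$ sends
  $(\bar u,\sigma)$ to the element of $\Trm[m_l]$ obtained from
  $\sigma*s_l$ by replacing its last $n$ dangling indices by $\bar u$.
  That is how substitution and concretion act on the arguments of a
  compound term.

  Finally, the equation for $\sigma*\op(t_1,\ldots,t_k)$ follows from
  \eqref{eq:cur}. The other seven equations follow from the laws for
  categories and products, noting that
  $(\sigma*u)^\circ\conv u^\circ\circ\sigma^\circ$ and
  $\atm^\circ\conv\id$. All those laws are conversions.
\end{proof}

Adequacy gives $T[0]$ an induction principle, by transport from $\Trm$.
If the signature has a closed term, then Theorem~\ref{thm:main}(ii)
shows that no choice of dependent case analysis for $T[0]$ computes on
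atoms.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Examples}
\label{sec:exa}

The first three examples show that the obstruction does not depend on
representing substitutions by functions. In them the context is empty
and the types are non-trivial with decidable equality, so that
Lemma~\ref{lem:dec} applies. The last example shows why adequacy has to
be provable inside the type theory.

\begin{example}[\textbf{Opening and closing}]
  A locally nameless interface provides an abstraction $x.\,t$ as well
  as concretion. Fix an atom $x$ and define $t\cdot u=(x.\,t)[u]$. By
  Theorem~\ref{thm:alg}(a), no implementation has both
  \[
    (x.\,\atm\,x)[u]\conv u \qquad\text{and}\qquad
    (x.\,t)[\atm\,x]\conv t.
  \]
  Similarly, suppose single substitution satisfies
  $(x:=u)*\atm\,x\conv u$, and $(x:=u)*\atm\,y\conv\atm\,y$ for some
  other fixed atom $y$. Then Theorem~\ref{thm:alg}(b), with $c=\atm\,y$,
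  excludes
  \[
    (x:=v)*((x:=u)*t)\conv(x:=(x:=v)*u)*t.
  \]
  Neither argument needs the signature to have a closed term.
\end{example}

\begin{example}[\textbf{De Bruijn substitution algebra}]
  The equational theory of de~Bruijn substitutions \citep{sst} includes
  the laws $0[u::\sigma]=u$, $t[\id]=t$ and $(0::{\uparrow})=\id$, where
  $::$ extends a substitution and $\uparrow$ is the shift. If these
  three were conversions, then the index $0$ would be a two-sided unit
  for $t\cdot u=t[u::{\uparrow}]$. So Theorem~\ref{thm:alg}(a) excludes
  this, whatever type is used for substitutions. The same argument
  applies to well-scoped terms in any fixed non-empty scope.
\end{example}

\begin{example}[\textbf{Numbers, lists and Booleans}]
  No type in provable bijection with $\Nat$ has an addition for which
  both $0+y\conv y$ and $x+0\conv x$. No type in provable bijection with
  lists of numbers has the empty list as a two-sided unit for
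  concatenation by conversion. No type in provable bijection with the
  Booleans has a conjunction that is associative by conversion and
  satisfies $\mathtt{true}\wedge y\conv y$ and
  $\mathtt{false}\wedge y\conv\mathtt{false}$.
\end{example}

\begin{example}[\textbf{Church encoding}]
  \label{exa:church}
  For the signature with one constant and one binary operator, take
  \[
    T=(X:\Set)\to X\to(X\to X\to X)\to(\Atom\to X)\to X
  \]
  with $\atm\,x=\lambda X\,k\,f\,v.\;v\,x$ and
  $c=\lambda X\,k\,f\,v.\;k$, and with
  \[
    \sigma*t=\lambda X\,k\,f\,v.\;
    t\,X\,k\,f\,(\lambda x.\,\sigma\,x\,X\,k\,f\,v).
  \]
  Equations \eqref{eq:var}--\eqref{eq:comp} all hold. The closed normal
  forms of $T$ are the abstractions of expressions built from $k$, $f$
  and applications of $v$ to numerals. So, seen from outside the type
  theory, they correspond exactly to the terms of the signature. By
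  Theorem~\ref{thm:main}, no bijection can be proved inside it without
  axioms.
\end{example}

\begin{remark}[\textbf{Other theories and other laws}]
  Our negative results concern adequacy up to the identity type, not up
  to a setoid relation. They do not apply to theories with rewrite rules
  or definitional proof irrelevance, whose normal forms are different.
  They also leave open whether other laws, such as the one for
  $\sigma*(t[u])$, can hold by conversion on their own.

  Finally, Theorem~\ref{thm:alg}(b) uses the element $c$ to ensure that
  every coordinate of $x\cdot y$ has its head in $x$. Substitution
  supplies such an element, but addition and concatenation do not. Is
  there, without axioms, a type in provable bijection with $\Nat$ on
  which addition is associative by conversion?
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
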